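\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\id}{\mathrm{id}}

\title{Reversible Controllers for Exact ReLU Realization of\\
Refinement Iterates at Mask-Independent Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
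\maketitle

\begin{abstract}
Consider a refinement operator
\[
(V\gamma)(t)=\sum_j A_j\gamma(Mt-j)
\]
with a finite mask of real $p\times p$ matrices, and a compactly supported
continuous piecewise linear curve $\gamma:\R\to\R^p$. The iterates $V^n\gamma$
are known to have exact ReLU realizations of depth $O(n)$, at a width that
grows with the mask. We show that width $p+2$ is enough, whatever the dilation,
the mask and the seed. The depth is $O(n\log n)$ when the mask entries are
algebraic, and polynomial in $n$ for every real mask. For scalar functions the
width is three, and this is optimal: at width two, already the quadratic
B-spline mask requires exponential depth. In $d$ variables, with any expanding
integer dilation matrix, the same depth bounds hold at width $d+p+1$.

The proof replaces the vectorized cascade state by a reversible controller that
does integer arithmetic in two real coordinates. A commutator cancels its
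errors on the transition sets exactly. We also treat stage-dependent masks and
forcing, and obtain width $p+2$ together with depth $O(n)$ for B-spline masks
and for Koch-, dragon- and Hilbert-type generators.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

The $n$th iterate of a refinement operator typically has exponentially many
affine pieces, yet it is the output of a small ReLU network. Daubechies et
al.~\cite{DD} proved this for scalar binary refinement of a continuous
piecewise linear (CPwL) seed. Bolorkhuu and Gantumur \cite[Theorem~1.1]{BG}
extended it to $M$-ary refinement of curves in $\R^p$. If the seed has at most
$m$ breakpoints and is supported in a preserved window $[0,L]$, their networks
have width $C_0$ and depth $C_1n$, where both constants depend on $M,p,L,m$.

Later work has enlarged the class of operators. Fixed width and linear depth
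are now known for affine forcing \cite{BG2,BG3}, for stage-dependent masks
\cite{LW}, and for expanding lattice endomorphisms in any dimension
\cite{GB,G}. The last two papers also obtain bounded weights in the stationary
case. Counting affine pieces shows that linear depth cannot be improved in
general at fixed width \cite{GB,LW}.

Our subject is the width. These constructions propagate a vectorized state,
which holds one vector in $\R^p$ for each lattice cell of the support window.
They therefore use at least $pL$ neurons per layer for curves, and $pL^d$ for a
cubical window in $d$ variables; see \cite[Section~5]{G} for a comparison of
storage costs. At the other extreme, every univariate CPwL function with
finitely many pieces has a realization of width three \cite{Hol}, but the depth
of that realization is proportional to the number of pieces.

We show that the size of the window need not enter the width at all. For
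example, the cascade iterates of a Daubechies mask of any order are exact
outputs of networks with three neurons per layer and $O(n\log n)$ layers.

\subsection{Main results}

Let $M\in\Z^{d\times d}$ have all eigenvalues of modulus greater than one, and
let $A_j\in\R^{p\times p}$, $j\in\Z^d$, be a finitely supported mask. Put
\[
(V\gamma)(t)=\sum_{j\in\Z^d}A_j\gamma(Mt-j),\qquad t\in\R^d.
\]
The setting of \cite{BG} is $d=1$, $M\ge2$. Let $r$ be the transcendence degree
over $\Q$ of the field generated by the mask entries, so that $r=0$ means that
the entries are algebraic. Set
\[
D_0(n)=n\log(2n),\qquad D_r(n)=n^{r+1}\quad(r\ge1).
\]
The class $\Upsilon_{W,D}(\ReLU;d,p)$ consists of the maps $\R^d\to\R^p$
computed by ReLU networks of width at most $W$ and depth at most $D$.

\begin{theorem}\label{thm:main}
For every compactly supported CPwL map $\gamma:\R^d\to\R^p$ there is a constant
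$C$, depending on $M$, the mask and $\gamma$, such that
\[
V^n\gamma\in\Upsilon_{d+p+1,\;CD_r(n)}(\ReLU;d,p),\qquad n\ge1.
\]
In particular, curves are realized at width $p+2$, with depth $O(n\log n)$ for
algebraic masks and polynomial depth for all real masks.
\end{theorem}

The realization is exact on all of $\R^d$, and the breakpoints and values of
the seed are arbitrary real numbers. The second result bounds the width from
below.

\begin{theorem}\label{thm:lower}
Let $d=1$ and $M=2$. For each $p$ there are a rational mask and a compactly
supported CPwL seed with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $p=1$, a network of width two that realizes $V^n\gamma$ on $[0,1]$ has
depth at least $c\,2^{n/2}/\sqrt n$, where $c>0$ is absolute.
\item If $p\ge2$, a network of width $p$ that realizes $V^n\gamma$ on $[0,1]$
has depth at least $(2^n-p)/p^2$.
\item A network of width $p+1$ that realizes the graph
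$t\mapsto(t,V^n\gamma(t))$ on $[0,1]$ has depth at least $(2^n-p)/(p^2+p)$.
\end{enumerate}
\end{theorem}

Thus the least width at which all curve refinements have polynomial depth is
exactly three for $p=1$, and is $p+1$ or $p+2$ for $p\ge2$. Our networks also
produce the graph over the support window, and for that task $p+2$ is optimal
for every $p$.

The gain in width has a price, and Theorem~\ref{thm:main} does not imply the
linear-depth theorems. Its depth bound is larger by a logarithm for algebraic
masks and by a power of $n$ for the others, and we give no bound on the
weights. Section~\ref{ss:linear} removes the logarithm for several standard
families. It also shows that proving the necessity of superlinear depth for a
rational mask would prove a superlinear lower bound for Boolean circuits.

The closest earlier result on reducing width is that of Vardi, Yehudai and
Shamir \cite{VYS}, who simulate a wide layer in the bits of one number. Applied
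to the networks above, it gives approximation outside a set of small measure,
with a depth bound quadratic in $n$. Several other known ideas enter our proof.
Digits of real coordinates serve as memory in \cite{Moore,SS,BMM}. Undoing a
computation is due to Bennett \cite{Ben}, and Ben-Or and Cleve \cite{BC}
multiply by taking commutators of shears. Computing a running minimum with one
spare neuron comes from \cite{HS}. Our copying step is an invertible,
horseshoe-like form of the folding in \cite{Tel}. Product trees, recursive
radix conversion and Kronecker substitution are standard \cite{GG}.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} introduces the invertible maps from which the networks
are built, the cascade identity, and a model of integer computation.
Section~\ref{sec:core} proves the two theorems. Section~\ref{sec:app} treats
stage-dependent masks, forcing, linear-depth examples and refinable limits.
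Section~\ref{sec:concl} lists open questions.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Network classes, bends and shears}

Our networks are fully connected, have arbitrary real weights and an affine
output layer, and have no skip connections. Depth is the number of hidden
layers, and width is the size of the largest hidden layer. All CPwL maps have
finitely many pieces. Distances in $\R^d$ are taken in the maximum norm.

\begin{definition}[Bend]
A \emph{bend of size $s$} is a map of a Euclidean space of the form
\[
z\longmapsto z+v\,\ReLU\Big(\min_{1\le i\le s}\ell_i(z)\Big),
\]
where the $\ell_i$ are affine and $\alpha_i:=\ell_i(v)-\ell_i(0)>-1$ for all $i$.
\end{definition}

A bend is a homeomorphism, and its inverse is the bend
\[
z\longmapsto z-v\,\ReLU\Big(\min_i\frac{\ell_i(z)}{1+\alpha_i}\Big).
\]
Indeed, put $\sigma=\min_i\ell_i(z)$. If $\sigma\le0$, both maps fix $z$. If
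$\sigma>0$, then $\ell_i(z+\sigma v)/(1+\alpha_i)\ge\sigma$, with equality for
some $i$. So the second map undoes the first, and the relation between the two
maps is symmetric.

Write points of $\R^{d+1}$ as $(x,y)$ with $x\in\R^d$. Let $\cG(D)$ be the set
of compositions of invertible affine maps and bends of $\R^{d+1}$ in which the
sizes of the bends add up to at most $D$. It is closed under inversion. If
$\psi:\R\to\R$ is CPwL with $s$ breakpoints, then adding $\psi$ of one
coordinate to another coordinate is a map in $\cG(s)$. We call this a
\emph{coordinate shear}.

For a homeomorphism $\Phi$ of $\R^{d+1}$, let $|\Phi|$ be the least $D$,
possibly infinite, such that on each compact set $\Phi$ agrees with some member
of $\cG(D)$. That member may depend on the set. We have
$|\Phi\Psi|\le|\Phi|+|\Psi|$ and $|\Phi^{-1}|=|\Phi|$. For continuous
$f:\R^d\to\R$, define
\[
\Sigma_f(x,y)=(x,y+f(x)),\qquad \len(f)=|\Sigma_f|.
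\]
Composition and affine conjugation give
\begin{equation}\label{eq:len}
\len(f+g)\le\len(f)+\len(g),\qquad \len(c\,f\circ P)\le\len(f)
\end{equation}
for $c\in\R$ and invertible affine $P$.

\begin{lemma}[From shears to networks]\label{lem:net}
Let $f=(f_1,\dots,f_p):\R^d\to\R^p$ with $D=\sum_i\len(f_i)<\infty$, and let
$\pi$ be the coordinatewise clamp to a compact box. Then $f\circ\pi$ and
$(\pi,f\circ\pi)$ are realized with width $d+p+1$ and depth $D+2$.
\end{lemma}

\begin{proof}
The clamp to $[a,b]$ is $b-\ReLU(b-a-\ReLU(t-a))$, so two layers of width $d$
give $\pi(t)$. Start from the state $(x,y_1,\dots,y_p)=(\pi(t),0)$. For each $i$
in turn, apply to $(x,y_i)$ a member of $\cG(\len f_i)$ that equals
$\Sigma_{f_i}$ on the product of the box with $\{0\}$. The final state is
$(\pi(t),f(\pi(t)))$.

All intermediate states $z$ lie in a compact set. Hence the $d+p$ neurons
$\ReLU(z_i+R)$, with $R$ large, carry the state through a layer. Affine maps are
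absorbed in the weights. For a bend of size $s$, put
$\mu_i=\min(\ell_1,\dots,\ell_i)$, so that
$\mu_i=\ell_i-\ReLU(\ell_i-\mu_{i-1})$. The one remaining neuron computes
$\ReLU(\ell_i-\mu_{i-1})$ for $i=2,\dots,s$ and then $\ReLU(\mu_s)$. This takes
$s$ layers.
\end{proof}

If the box contains $\supp f$ in its interior, then $f\circ\pi=f$. It therefore
suffices to bound $\len$ for each component of $V^n\gamma$.

\subsection{Block transition matrices and the cascade identity}

By induction,
\begin{equation}\label{eq:expansion}
V^n\gamma(t)=\sum_jA^{(n)}_j\gamma(M^nt-j),\qquad
A^{(0)}_j=\delta_{j0}I,\qquad A^{(n+1)}_j=\sum_iA^{(n)}_iA_{j-Mi}.
\end{equation}
Fix a set $\cD$ of representatives of $\Z^d/M\Z^d$. For each $n$, every
$j\in\Z^d$ has a unique expansion
\begin{equation}\label{eq:digits}
j=M^nj_*+M^{n-1}q_1+\dots+q_n,\qquad j_*\in\Z^d,\quad q_k\in\cD.
\end{equation}
We call $q_1,\dots,q_n$ the last $n$ $M$-digits of $j$.

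Choose a norm in which $M^{-1}$ is a strict contraction, and let $\Omega$ be the
set of lattice points in a large ball about $0$ for that norm. Then
$\nu\in\Omega$, $q\in\cD$ and $A_{q+M\mu-\nu}\ne0$ imply $\mu\in\Omega$. Define
the usual block matrices, and block rows, by
\[
T_q=(A_{q+M\mu-\nu})_{\mu,\nu\in\Omega},\qquad
R_n(j)=(A^{(n)}_{j-\mu})_{\mu\in\Omega}.
\]

\begin{lemma}[Cascade identity]\label{lem:cascade}
For $j$ as in \eqref{eq:digits}, we have $R_n(j)=R_0(j_*)T_{q_1}\cdots T_{q_n}$.
\end{lemma}

\begin{proof}
By \eqref{eq:expansion},
$A^{(n+1)}_{Mj+q-\nu}=\sum_\mu A^{(n)}_{j-\mu}A_{q+M\mu-\nu}$. For
$\nu\in\Omega$, only $\mu\in\Omega$ contribute. Hence
$R_{n+1}(Mj+q)=R_n(j)T_q$, and we iterate.
\end{proof}

Note that $R_0(j_*)=0$ unless $j_*\in\Omega$, and that $A^{(n)}_j$ is the block
of $R_n(j)$ with index $0$.

\subsection{Pyramid decomposition}

A \emph{pyramid of size $s$} is a compactly supported function
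$\ReLU(\min_{i\le s}\ell_i)$ on $\R^d$, with affine $\ell_i$.

\begin{lemma}\label{lem:pyramid}
Every compactly supported CPwL function $h:\R^d\to\R$ is a difference of two
pyramids.
\end{lemma}

\begin{proof}
Choose finitely many nonconstant affine functions $\ell_i$, including the
coordinate functions, such that $h$ is affine on each cell cut out by their zero
sets. Put $\psi=R-C\sum_i|\ell_i|$. For large $C$, the normal derivative of
$h+\psi$ decreases across every wall, so $h+\psi$ is concave. Now take $R$ so
large that $\psi$ and $h+\psi$ are positive on $\supp h$. Both functions are
minima of finitely many affine functions and tend to $-\infty$ at infinity. They
agree off $\supp h$, so $h=\ReLU(h+\psi)-\ReLU(\psi)$.
\end{proof}

\subsection{Digit programs}

For $B\ge1$ let $I_B=\{0,\dots,2^B-1\}^d$. A \emph{word of format $(m,b)$},
where $m\ge2$ and $b\ge1$, is a function $v:I_B\to\{0,\dots,m^b-1\}$, written
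with $b$ digits in base $m$. Its \emph{indicators} are the $mb$ zero-one
functions on $I_B$ that record whether a given digit has a given value. The word
with the same digits in reverse order is denoted by $\bar v$.

\begin{definition}[Digit program]
A \emph{program} on $I_B$ is a list of words $v_0,\dots,v_k$ such that
\begin{enumerate}[label=(\roman*)]
\item $v_0(j)=\sum_{i=1}^d2^{B(d-i)}j_i$, in format $(2,dB)$;
\item each later word is a real linear combination of the indicators and the
squares of earlier words.
\end{enumerate}
Its \emph{cost} is the sum of $mb$ over all its words. An \emph{output} is a
real linear combination of the indicators of its words.
\end{definition}

The coefficients in these combinations do not depend on $j$, and are otherwise
arbitrary. We use the following rules.
\begin{enumerate}[label=(P\arabic*)]
\item Constants, words, and functions of one digit are outputs. An output with
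values in $\{0,\dots,m^b-1\}$ can be \emph{stored}, that is, appended as a word,
at cost $mb$. Signed integers are stored after adding a constant.
\item The product of two words smaller than $2^b$ can be stored at cost $O(b)$.
Indeed, store $u+v$ and use $2uv=(u+v)^2-u^2-v^2$.
\item Digits $q,q'$ in bases $m,m'$ can be \emph{merged} into the one-digit word
$m'q+q'$ at cost $mm'$. Every function of $(q,q')$ is then an output. In
particular, a Boolean gate with two inputs costs $O(1)$.
\end{enumerate}

\section{Reversible controller and the homogeneous theorem}\label{sec:core}

\subsection{Overview}

By \eqref{eq:expansion}, we must realize shears by sums $\sum_ja(j)h(x-j)$. We
do so in four steps.
\begin{enumerate}
\item In \S\ref{ss:mask} we compute the entries $a(j)$ of $A_j^{(n)}$ by a
program of cost $O(D_r(n))$.
\item In \S\ref{ss:controller} we turn a program into a homeomorphism $F$ that
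acts near each lattice point $j$ as an affine shear of slope $a(j)$. Elsewhere
we know only that it moves $x$ very little.
\item In \S\ref{ss:copy} we build a homeomorphism $G$ that displaces $x$ by a
copy of a pyramid near each lattice point, and is the identity elsewhere.
\item In \S\ref{ss:general} we show that the commutator of $F$ and $G$ is
exactly the required shear, and pass to general seeds.
\end{enumerate}
The lower bounds are proved in \S\ref{ss:lower}.

\subsection{A program for the iterated mask}\label{ss:mask}

\begin{lemma}[Matrix products]\label{lem:product}
Let $\mathcal T$ be a finite set of real square matrices of one size, whose
entries generate a field of transcendence degree $r$. Suppose that $n$ one-digit
words of a program specify $n$ matrices from $\mathcal T$. At additional cost
$O_{\mathcal T}(D_r(n))$, every entry of their product becomes an output.
\end{lemma}

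\begin{proof}
The field is a finite extension of $\Q(\tau)$, where
$\tau=(\tau_1,\dots,\tau_r)$ is a transcendence basis. We make three
replacements. First, fix a basis of the extension that contains $1$, and replace
each entry by the matrix of multiplication by it. Next, multiply all the
matrices by a common denominator in $\Z[\tau]$. Finally, write each entry as
$P^+-P^-$, where $P^\pm$ have nonnegative integer coefficients, and replace it
by $\left(\begin{smallmatrix}P^+&P^-\\P^-&P^+\end{smallmatrix}\right)$. Each
entry of an original $n$-fold product is a real linear combination of entries of
the new product, with coefficients that do not depend on the choice of factors.
We may therefore assume that all entries are polynomials in $\tau$ with
nonnegative integer coefficients.

There is an integer $c\ge2$ such that each entry $P$ of a $k$-fold product has
degree less than $ck$ in each variable and coefficients less than $2^{ck}$. Put
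\[
\langle P\rangle_k=P\big(2^{ck},2^{(ck)^2},\dots,2^{(ck)^r}\big),
\]
which is just $P$ if $r=0$. This integer has at most $(ck)^{r+1}$ bits, and the
coefficients of $P$ occupy fixed disjoint blocks of $ck$ bits. Once it is stored
in binary, all coefficients of $P$ are outputs. So are the real number $P(\tau)$
and the integers $\langle P\rangle_{k'}$ for $k'\ge k$.

We store these codes along a balanced binary product tree. A leaf costs $O(1)$.
At a node with $k$ factors, store the codes $\langle\cdot\rangle_k$ of the
entries of its two children, and multiply the two integer matrices by (P1) and
(P2). Evaluation is a ring homomorphism, so the results are the codes at the
node. The node costs $O(k^{r+1})$, and the sum over the tree is $O(D_r(n))$.
\end{proof}

By \eqref{eq:expansion}, we can choose $B=O(n)$ such that $A^{(n)}$ is supported
in $I_B-o$, where $o=2^{B-1}(1,\dots,1)$.

\begin{proposition}\label{prop:mask}
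The entries of $j\mapsto A^{(n)}_{j-o}$ are outputs of a program on $I_B$ of
cost $O(D_r(n))$.
\end{proposition}

\begin{proof}
Let $\Delta=|\det M|\ge2$, and label $\cD$ by $0,\dots,\Delta-1$. Since
$\Delta M^{-1}$ is integral, the last $k$ $M$-digits of an integer vector depend
only on its residue modulo $\Delta^k$. Suppose that an integer vector has size
$e^{O(k)}$ and that its coordinates are outputs. We can add a multiple of
$\Delta^k$ to each coordinate and store it in base $\Delta$, at cost $O(k)$. The
residues modulo $\Delta^{k'}$, $k'\le k$, are then outputs.

We claim that if the coordinates of $u\in\{0,\dots,\Delta^k-1\}^d$ are outputs,
then the labels of its last $k$ $M$-digits can be stored at cost $O(k\log 2k)$.
For $k=1$ this follows from (P3). Otherwise split $k=k_1+k_2$ as evenly as
possible. Reduce $u$ modulo $\Delta^{k_1}$ and find its last $k_1$ $M$-digits
$q_1,\dots,q_{k_1}$ recursively. Then
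\[
u'=M^{-k_1}\Big(u-\sum_{i=1}^{k_1}M^{k_1-i}q_i\Big)
\]
is an integer vector of size $e^{O(k)}$ whose coordinates are outputs. Reduce it
modulo $\Delta^{k_2}$ and find its last $k_2$ $M$-digits, which are the remaining
digits of $u$. The cost outside the two recursive calls is $O(k)$, and the claim
follows.

Apply the claim to the residue of $j-o$ modulo $\Delta^n$. This gives the digits
in the expansion \eqref{eq:digits} of $j-o$, after which the coordinates of $j_*$
are outputs. Store them in binary, and compare $j_*$ with each point of $\Omega$
using $O(n)$ Boolean gates. We obtain a one-digit word that specifies
$R_0(j_*)$. Pad this block row with zero rows to make it square, and apply
Lemmas~\ref{lem:cascade} and~\ref{lem:product}.
\end{proof}

\subsection{The reversible controller}\label{ss:controller}

The basic block moves the digits of an integer from a coordinate $X$ to a
coordinate $U$. As it does so, it adds small prescribed terms to $X$. For a
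format $(m,b)$ and digits $q_0,\dots,q_{b-1}$, write
\[
v=\sum_{t<b}q_tm^{b-1-t},\qquad u_t=\sum_{i<t}q_im^i,
\]
so that $u_b=\bar v$.

\begin{lemma}[Reading block]\label{lem:read}
Let $c_{t,q},c'_{t,q}$ be real numbers, for $0\le t<b$ and $0\le q<m$. There is
a composition $\mathcal R$ of coordinate shears of the $(X,U)$-plane, with
$4(m-1)b$ breakpoints at most in total, such that
\[
\mathcal R(v+\xi,e)=\Big(\xi+\sum_{t<b}\delta_t,\ \bar v+e\Big),
\qquad \delta_t:=c_{t,q_t}+c'_{t,q_t}(u_t+e),
\]
whenever $|\xi|$, $|e|$ and $\sum_t|\delta_t|$ are at most $1/8$. Moreover,
$\mathcal R$ is jointly continuous in its argument and the numbers $c,c'$.
\end{lemma}

\begin{proof}
For a positive integer $P$, the intervals
$J_q(P)=[qP-\frac14,(q+1)P-\frac34]$, $0\le q<m$, are disjoint. Define
\begin{align*}
\psi_t(X)&=qm^t &&\text{on }J_q(m^{b-1-t}),\\
\chi_t(U)&=-qm^{b-1-t}+c_{t,q}+c'_{t,q}(U-qm^t)&&\text{on }J_q(m^t).
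\end{align*}
Interpolate linearly in the gaps and continue the two outer pieces affinely.
Each function has at most $2(m-1)$ breakpoints, at positions independent of
$c,c'$. Step $t$ adds $\psi_t(X)$ to $U$ and then adds $\chi_t(U)$ to $X$. The
continuity assertion is clear.

We claim that before step $t$ the state is
\[
X=\sum_{i\ge t}q_im^{b-1-i}+\xi+\sum_{i<t}\delta_i,\qquad U=u_t+e.
\]
If this holds, then $X\in J_{q_t}(m^{b-1-t})$, so the first shear gives
$U=u_{t+1}+e\in J_{q_t}(m^t)$. The second shear then adds
$-q_tm^{b-1-t}+\delta_t$ to $X$. The claim follows by induction, and $t=b$ gives
the lemma.
\end{proof}

The squares in a program are available because
\begin{equation}\label{eq:square}
\bar v^{\,2}=\sum_{t<b}(u_{t+1}^2-u_t^2)
=\sum_{t<b}\big(q_t^2m^{2t}+2q_tm^tu_t\big).
\end{equation}

\begin{proposition}[Reversible controller]\label{prop:controller}
Let $a$ be an output of a program on $I_B$ of cost $S$, and let
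$K\subset\R^{d+1}$ be compact. There are $F\in\cG(20S)$ and real numbers
$\beta_j$ such that the following hold for $(x,y)\in K$.
\begin{enumerate}[label=(\roman*)]
\item If $|x-j|\le1/8$ with $j\in I_B$, then
$F(x,y)=\big(x,\ y+a(j)(x_1-j_1)+\beta_j\big)$.
\item In all cases, the $x$-component of $F(x,y)$ is within $1/16$ of $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replace the program $v_0,\dots,v_k$ by the list
\[
(w_0,\dots,w_N)=(\bar v_0,v_1,\bar v_1,\dots,v_k,\bar v_k),
\]
whose cost is at most $2S$. Consider expressions
$\sum_t(c_{t,q_t}+c'_{t,q_t}u_t)$ in the digits of $w_i$. They include all
linear combinations of the indicators of $w_i$ and, by \eqref{eq:square}, of
$\bar w_i^{\,2}$. A word and its reverse have the same indicators. Hence
\begin{equation}\label{eq:words}
w_l=\sum_{i<l}P_{li},\qquad 1\le l\le N,
\end{equation}
where $P_{li}$ is such an expression in the digits of $w_i$. Replacing every
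$u_t$ by $u_t+e$ changes $P_{li}$ into $P_{li}+eP'_{li}$, where $P'_{li}$
depends only on $j$.

\smallskip\noindent\emph{Step 1: loading.}
Let $x=j+\xi$, with $j\in I_B$ and $|\xi|,|y|\le1/8$. Perform the steps in the
proof of Lemma~\ref{lem:read} with $m=2$ and $c=c'=0$. Use $y$ as $U$, and use
$x_1,\dots,x_d$ in turn as $X$, removing $B$ bits from each. The weight $2^t$
with which a bit is added to $y$ runs on through $t=0,\dots,dB-1$. This is a
map in $\cG(4dB)$, and it sends $(j+\xi,y)$ to $(\xi,w_0(j)+y)$.

\smallskip\noindent\emph{Step 2: running the program.}
From now on $X$ is the last coordinate and $U$ is the first. The other
coordinates stay fixed. Let $\varepsilon>0$ be small and let
$|y|\le\varepsilon^{N+1}$. For $i=0,\dots,N$, round $i$ has three parts:
\begin{enumerate}[label=(\alph*)]
\item multiply $U$ by $\varepsilon^{N+1}$, and call the result $e_i$;
\item apply the reading block for the format of $w_i$, with the coefficients of
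the expression $\sum_{l>i}\varepsilon^{l-i}P_{li}$;
\item divide $X$ by $\varepsilon$.
\end{enumerate}
Let $X_i$ be the value of $X$ after $i$ rounds, so $X_0=w_0+y$. As long as
Lemma~\ref{lem:read} applies with $v=w_i$, we have
\begin{gather}
e_0=\varepsilon^{N+1}\xi_1,\qquad
e_{i+1}=\varepsilon^{N+1}(\bar w_i+e_i),\label{eq:e}\\
\varepsilon X_{i+1}=X_i-w_i+\sum_{l>i}\varepsilon^{l-i}(P_{li}+e_iP'_{li}).
\notag
\end{gather}
For $1\le i\le N+1$, this gives
\begin{equation}\label{eq:X}
X_i=\sum_{l=i}^N\varepsilon^{l-i}\sum_{\nu<i}P_{l\nu}
+\varepsilon^{-i}\Big(y+\sum_{\nu<i}e_\nu\sum_{l>\nu}\varepsilon^lP'_{l\nu}\Big).
\end{equation}
The term $l=i$ of the first sum is $w_i$, by \eqref{eq:words}. Since
$e_\nu=O(\varepsilon^{N+1})$, we get $X_i=w_i+O(\varepsilon)$ for $i\le N$. The
terms $\delta_t$ in round $i$ are also $O(\varepsilon)$. The implied constants
depend on the program, but not on $j$, $\xi$, $y$ or $\varepsilon$. By
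induction, for small $\varepsilon$ the hypotheses of Lemma~\ref{lem:read} hold
in every round, even with $1/16$ in place of $1/8$. Fix such an $\varepsilon$.

Let $H_0$ be the loading map followed by all the rounds. Since $2dB\le S$, we
have $H_0\in\cG(10S)$. On the inputs under consideration, $y$ enters $H_0(x,y)$
only through the term $\varepsilon^{-(N+1)}y$ in the last coordinate.

\smallskip\noindent\emph{Step 3: perturbing the program.}
Write $a(j)=\sum_{i,t}\omega_{i,t,q_{i,t}}$, where $q_{i,t}$ is digit $t$ of
$w_i(j)$. Define $H_\eta\in\cG(10S)$ by adding
\[
\eta\,\varepsilon^{-i-(N+1)(i+1)}\,\omega_{i,t,q}
\]
to the coefficient $c'_{t,q}$ of round $i$. For small $\eta$,
Lemma~\ref{lem:read} still applies in every round. The same digits are read, and
$U$ takes the same values as before. By \eqref{eq:e}, $e_i$ is
$\varepsilon^{(N+1)(i+1)}\xi_1$ plus a number depending only on $j$. A term
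added to $X$ in round $i$ is afterwards multiplied by $\varepsilon^{-(N+1-i)}$.
The final value of $X$ therefore increases by
$\varepsilon^{-(N+1)}\eta\,(a(j)\xi_1+\beta_j)$, where $\beta_j$ is independent
of $\xi$, $y$ and $\eta$. Consequently
\begin{equation}\label{eq:perturb}
H_\eta(x,y)=H_0\big(x,\ y+\eta(a(j)\xi_1+\beta_j)\big)
\end{equation}
for $|\xi|\le1/8$, $|y|\le\varepsilon^{N+1}/2$ and all small $\eta$.

\smallskip\noindent\emph{Step 4: undoing the program.}
Put $Z_\eta(x,y)=(x,\eta y)$ and $F=Z_\eta^{-1}H_0^{-1}H_\eta Z_\eta$. For small
$\eta>0$, \eqref{eq:perturb} gives (i) on $K$. By joint continuity,
$H_0^{-1}H_\eta\to\id$ uniformly on compact sets as $\eta\to0$. The sets
$Z_\eta K$, $0<\eta\le1$, lie in one compact set, and $Z_\eta^{\pm1}$ does not
change $x$. Hence (ii) also holds for small $\eta$.
\end{proof}

\subsection{Copying by invertible folds}\label{ss:copy}

The fold $x\mapsto-|x|$ loses information. With a second coordinate we can
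replace it by a homeomorphism that lays one half of a strip above the other.

\begin{lemma}[Invertible fold]\label{lem:fold}
For each compact $K\subset\R^2$ there are a number $c$ and a composition $H$ of
invertible affine maps and eight planar bends of size one such that, for
$(x,y)\in K$,
\[
H(x,y)=(x,y)\quad\text{if }x\le-\tfrac14,\qquad
H(x,y)=(-x,c-y)\quad\text{if }x\ge\tfrac14,
\]
and the first coordinate of $H(x,y)$ lies in $[-\frac14,\frac14]$ if
$|x|\le\frac14$.
\end{lemma}

\begin{proof}
Conjugate by a diagonal map that multiplies $x$ by $100$ and shrinks $y$. It is
then enough to treat $K=[-R,R]\times[-1,1]$, with $25$ in place of $1/4$. Put
$c=R+3$, and apply the following maps in order.
\begin{enumerate}
\item Subtract $c\,\theta(x)$ from $y$. Here $\theta=1$ for $x\le-1$, $\theta=0$
for $x\ge0$, and $\theta$ is affine in between.
\item Add $(-1,1)\ReLU(x+y)$ to $(x,y)$.
\item Add $(-1,-1)\ReLU(y-x)$ to $(x,y)$.
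\item Add $\chi(y)$ to $x$. Here $\chi(y)=-4y$ for $|y|\le1$, $\chi=0$ for
$|y|\ge2$, and $\chi$ is affine on the two remaining intervals.
\item Add $c$ to $y$.
\end{enumerate}
These maps use $2+1+1+4$ bends.

If $x\le-1$, then after the first map the height is at most $-|x|-2$. Maps 2--4
do nothing, and map 5 restores the point. If $x\ge3$, the first map does
nothing, and maps 2--4 act by
\[
(x,y)\mapsto(-y,x+2y)\mapsto(-x-4y,-y)\mapsto(-x,-y).
\]
If $|x|\le3$, the height is at most $1$ after the first map. Maps 2, 3 and 4
then change the first coordinate by at most $4$, $12$ and $4$, so its final
modulus is at most $23$. These three cases imply all the assertions.
\end{proof}

\begin{lemma}[Doubling]\label{lem:double}
Let $g$ be a homeomorphism of $\R^d$ that is the identity on
$\{x_i\ge a-\frac14\}$, and let $\sigma$ be the reflection in $\{x_i=a\}$. Then
$g'=g\sigma g\sigma$ satisfies $|g'\times\id|\le|g\times\id|+16$.
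\end{lemma}

\begin{proof}
We may take $a=0$. The map $g'$ equals $g$ on $\{x_i\le-\frac14\}$, equals
$\sigma g\sigma$ on $\{x_i\ge\frac14\}$, and is the identity between them. It
preserves each of these three regions. Given a compact $K\subset\R^{d+1}$, let
$H$ act in the coordinates $(x_i,y)$ as in Lemma~\ref{lem:fold}, with the stated
properties on $K\cup(g'\times\id)(K)$. Then
\[
(g\times\id)\circ H=H\circ(g'\times\id)\qquad\text{on }K.
\]
Indeed, on the three regions both sides equal $(g(x),y)$, $(g(\sigma x),c-y)$
and $H(x,y)$, respectively. Since $H^{\pm1}\in\cG(8)$, the bound follows.
\end{proof}

\begin{proposition}\label{prop:copy}
Let $h$ be a pyramid of size $s$ supported in $Q_0=[-\frac1{16},\frac1{16}]^d$.
There are $\kappa>0$ and a homeomorphism $g$ of $\R^d$, with
$|g\times\id|\le s+16dB$, such that:
\begin{enumerate}[label=(\roman*)]
\item $g$ preserves each cube $j+Q_0$, $j\in I_B$, and fixes all other points;
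\item $g(x)=x+\kappa h(x-j)(1,0,\dots,0)$ on $j+Q_0$ for $j\in I_B\cap2\Z^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
For small $\kappa$, the map $g_0(x)=x+\kappa h(x)(1,0,\dots,0)$ is a bend of size
$s$. It is a bijection that fixes the complement of $Q_0$, so it preserves $Q_0$.
In each coordinate in turn, apply Lemma~\ref{lem:double} with $a=2^k-\frac12$
for $k=0,\dots,B-1$. Before this step the existing cubes have centers with
$0\le j_i<2^k$, so the hypothesis holds. The reflection sends $j_i$ to
$2^{k+1}-1-j_i$, which has the opposite parity. By induction, the final map
satisfies (i) and
\[
g(j+\xi)=j+\sigma_jg_0(\sigma_j\xi),\qquad \xi\in Q_0,\quad
\sigma_j=\operatorname{diag}\big((-1)^{j_1},\dots,(-1)^{j_d}\big).
\]
This gives (ii).
\end{proof}

\subsection{From pyramids to general CPwL seeds}\label{ss:general}

\begin{lemma}[Commutator identity]\label{lem:comm}
Let $h$ be a pyramid of size $s$ supported in $Q_0$. Let $a$ be an output of a
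program on $I_B$ of cost $S$, and assume that $a(j)=0$ for $j\notin2\Z^d$. Then
$f=\sum_{j\in I_B}a(j)h(\cdot-j)$ satisfies $\len(f)\le56S+2s$.
\end{lemma}

\begin{proof}
Take $g$ and $\kappa$ from Proposition~\ref{prop:copy}, and put $G=g\times\id$
and $\Sigma=\Sigma_{-\kappa f}$. Given a compact set $K$, take $F$ from
Proposition~\ref{prop:controller} for the set $K\cup G\Sigma(K)$. We claim that
\begin{equation}\label{eq:comm}
GF=FG\Sigma\qquad\text{on }K.
\end{equation}

\smallskip\noindent\emph{Case 1: $|x-j|\le1/8$ for some $j\in I_B$.}
Then also $|g(x)-j|\le1/8$. Put $L_j(x)=a(j)(x_1-j_1)+\beta_j$. We have
$L_j(g(x))-L_j(x)=\kappa f(x)$. For $j\in2\Z^d$ this is
Proposition~\ref{prop:copy}(ii), and for the other $j$ both sides vanish. Hence
both sides of \eqref{eq:comm} send $(x,y)$ to $(g(x),y+L_j(x))$.

\smallskip\noindent\emph{Case 2: $x$ is at distance more than $1/8$ from $I_B$.}
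Then $G\Sigma$ fixes $(x,y)$. By Proposition~\ref{prop:controller}(ii), the
$x$-component of $F(x,y)$ is at distance more than $1/16$ from $I_B$, so $G$
fixes $F(x,y)$. Both sides of \eqref{eq:comm} equal $F(x,y)$.

\smallskip
Thus $\Sigma=G^{-1}F^{-1}GF$ on $K$, and
$|\Sigma|\le40S+2s+32dB\le56S+2s$. The factor $-\kappa$ is removed by
\eqref{eq:len}.
\end{proof}

Case 2 contains all the points at which the controller may read digits
incorrectly. The value of $F$ at such a point is unknown, but $F^{-1}$ cancels
it exactly. This is why no neuron is needed to keep a copy of the input.

\begin{theorem}[Realization of programmed sums]\label{thm:sum}
Let $h:\R^d\to\R$ be compactly supported and CPwL. There is a constant $C_h$
such that, for every $B$ and every output $a$ of a program on $I_B$ of cost $S$,
\[
\len\Big(\sum_{j\in I_B}a(j)h(\cdot-j)\Big)\le C_hS.
\]
\end{theorem}

\begin{proof}
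By Lemma~\ref{lem:pyramid} and \eqref{eq:len}, we may assume that $h$ is a
pyramid. Choose $Q=2^b\ge2$ such that $\tilde h(x)=h(Qx/2)$ is supported in
$Q_0$. If $B<b$, the sum has a bounded number of terms, and the shear by each
term is a bend. So assume $B\ge b$.

Split the sum according to the residue $\rho\in\{0,\dots,Q-1\}^d$ of $j$ modulo
$Q$. After the substitution $x=\rho+Qx'/2$, the part with residue $\rho$ becomes
\[
\sum_{i\in I_{B-b+1}}a_\rho(i)\,\tilde h(x'-i),\qquad
a_\rho(i)=\begin{cases}a(\rho+Qi/2),&i\in2\Z^d,\\0,&\text{otherwise.}\end{cases}
\]
The function $a_\rho$ is an output of a program of cost $O(S)$. Indeed, the
original input word at $j=\rho+Q\lfloor i/2\rfloor$ is affine in the bits of $i$.
Store it and run the original program. Then compute the bit that records whether
$i\in2\Z^d$, and merge it with each digit by (P3). Lemma~\ref{lem:comm} now
applies to each of the $Q^d$ parts, and \eqref{eq:len} completes the proof.
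\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:expansion}, with $x=M^nt+o$,
\[
(V^n\gamma)_\mu(t)=\sum_{\nu=1}^p\sum_{j\in I_B}
\big(A^{(n)}_{j-o}\big)_{\mu\nu}\,\gamma_\nu(x-j).
\]
Proposition~\ref{prop:mask}, Theorem~\ref{thm:sum} and \eqref{eq:len} give
\begin{equation}\label{eq:final}
\len\big((V^n\gamma)_\mu\big)=O(D_r(n)),\qquad \mu=1,\dots,p.
\end{equation}
Apply Lemma~\ref{lem:net} to a box that contains $\supp V^n\gamma$ in its
interior.
\end{proof}

\subsection{Optimality of the width}\label{ss:lower}

From now on $\phi(t)=\ReLU(1-|t|)$ denotes the standard hat function.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the diagonal B-spline mask and the seed given by
\[
\sum_jA_jz^j=\operatorname{diag}\big(2^{-k-1}(1+z)^{k+2}\big)_{k=1}^p,\qquad
\gamma(t)=\phi(t-1)(1,\dots,1).
\]
The $k$th diagonal entry of $\sum_jA^{(n)}_jz^j$ is
$2^{-(k+1)n}(1-z^{2^n})^{k+2}(1-z)^{-k-2}$. For $0\le j<2^n$, its coefficient of
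$z^j$ is $2^{-(k+1)n}\binom{j+k+1}{k+1}$. Taking differences, we find that the
derivative of $V^n\gamma$ on $(j2^{-n},(j+1)2^{-n})$ is
\begin{equation}\label{eq:slopes}
s_j=\Big(2^{-kn}\tbinom{j+k}{k}\Big)_{k=1}^p,\qquad 0\le j<2^n.
\end{equation}

Consider a network of width $W$ and depth $D\ge1$, padded so that each hidden
layer has $W$ neurons. Let $\Lambda_1,\dots,\Lambda_{D+1}$ be its weight
matrices. Outside a finite set, its derivative has the form
\begin{equation}\label{eq:derivative}
\Lambda_{D+1}P_D\Lambda_D\cdots P_1\Lambda_1,
\end{equation}
with diagonal zero-one matrices $P_l$ that depend on the point.

For (i), let $W=2$. If \eqref{eq:derivative} is nonzero, each $P_l$ is the
identity or the projection on one coordinate. Cutting the product at these
projections writes it as a product of entries of the matrices
$\Lambda_l\cdots\Lambda_k$, $1\le k\le l\le D+1$. All nonzero slopes thus lie in
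a subgroup of $\R^\times$ with at most $2(D+1)(D+2)$ generators. By
\eqref{eq:slopes}, this group contains $s_j/s_0=j+1$ for $0\le j<2^n$, and hence
every prime up to $2^n$. Distinct primes are multiplicatively independent.
Chebyshev's bound on the number of primes gives $2(D+1)(D+2)\ge c'2^n/n$, which
proves (i).

In (ii) and (iii), the output dimension equals $W\ge2$. If all $P_l$ are the
identity, then \eqref{eq:derivative} is one fixed vector. Otherwise, let $l$ be
the last index with $P_l\ne I$. Then \eqref{eq:derivative} lies in the image of
a coordinate hyperplane under $\Lambda_{D+1}\cdots\Lambda_{l+1}$. So all
derivatives lie in a union of $WD+1$ linear hyperplanes. The polynomials
$\binom{j+k}{k}$, $0\le k\le p$, are linearly independent and have degree at most
$p$ in $j$. Hence a linear hyperplane contains $s_j$, or in (iii) the vector
$(1,s_j)$, for at most $p$ values of $j$. Therefore $p(WD+1)\ge2^n$, and we take
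$W=p$ and $W=p+1$.
\end{proof}

\section{Corollaries and applications}\label{sec:app}

\subsection{Stage-dependent masks and forcing}

\begin{corollary}
\begin{enumerate}[label=(\roman*)]
\item Let $V_1,V_2,\dots$ have the same dilation, and masks from a fixed finite
family. Then Theorem~\ref{thm:main} holds for $V_1\cdots V_n\gamma$, uniformly
in the sequence, with $r$ computed from the whole family.
\item Let $\mathcal W\gamma=V\gamma+E$, where $E$ is compactly supported and
CPwL. Then $\mathcal W^n\gamma$ is realized with width $d+p+1$ and depth
$O(nD_r(n))$.
\item If moreover $d=1$, $M\ge2$, and the breakpoints of $E$ are rational, then
the depth in (ii) is $O(D_r(n))$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), choose one window $\Omega$ for the family. Lemma~\ref{lem:cascade}
holds with the $k$th transition matrix taken from $V_k$, and the factors still
range over a finite set. The rest of the proof is unchanged.

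For (ii), write $\mathcal W^n\gamma=V^n\gamma+\sum_{k<n}V^kE$, and use
\eqref{eq:len}, \eqref{eq:final} and Lemma~\ref{lem:net}. The components of $E$
itself have finite $\len$ by Lemma~\ref{lem:pyramid}.

For (iii), stretch the variable by a common denominator of the breakpoints. The
mask entries are unchanged and the shifts remain integers, so we may assume that
$E$ has integer breakpoints. By linearity and \eqref{eq:len}, it suffices to
treat $E=\phi(\cdot-i)u$, where $u$ is a coordinate vector. The operator
$V_*\psi=\sum_{|k|<M}(1-|k|/M)\psi(M\cdot-k)$ fixes $\phi$. Define
\[
\widehat V(\zeta,\psi)=\big(V\zeta+(V_*\psi)(\cdot-i)\,u,\ V_*\psi\big).
\]
This is a homogeneous refinement operator with $p+1$ components and the same
$r$, and $\widehat V^n(0,\phi)=(\sum_{k<n}V^kE,\phi)$. Apply \eqref{eq:final} to
its first $p$ components only.
\end{proof}

\subsection{Examples with linear depth}\label{ss:linear}

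The logarithm in Theorem~\ref{thm:main} comes only from
Proposition~\ref{prop:mask}. It disappears whenever the coefficients have a
program of linear cost. In this subsection $d=1$ and $M\ge2$.

\begin{example}[B-spline masks]
Let $p=1$ and $\sum_jA_jz^j=c(1+z+\dots+z^{M-1})^k$, with $c\in\R$ and $k\ge1$.
The iterated mask has the symbol $c^n(1-z^{M^n})^k(1-z)^{-k}$. Choose $B$ with
$kM^n\le2^B<2kM^n$, and write $j=iM^n+u$ with $0\le u<M^n$ and $0\le i<2k$. For
fixed $i$ and $n$, the coefficient $A^{(n)}_j$ is a polynomial in $u$ of degree
less than $k$. Store $j$ in base $M$, then store $i$ as one digit and
$u,\dots,u^{k-1}$ in binary, and merge each of their bits with $i$. The cost is
$O(n)$, and $A_j^{(n)}$ is an output. Hence, for every order $k$ and every
compactly supported CPwL seed, $V^n\gamma$ has width three and depth $O(n)$.
\end{example}

\begin{example}[Polygonal generators]
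Following \cite[Section~4.4]{BG}, take points $P_0=0,P_1,\dots,P_M=e$ in $\R^p$
and a mask $A_0,\dots,A_{M-1}$ with $A_qe=P_{q+1}-P_q$. Start from the segment
$\gamma_0(t)=\min(1,\ReLU(t))\,e$. The polygon $\gamma_n=V^n\gamma_0$ equals $0$
for $t\le0$ and $e$ for $t\ge1$, and
$\gamma_{n+1}(t)=P_q+A_q\gamma_n(Mt-q)$ on $[q/M,(q+1)/M]$.

Assume that $A_q=\rho U_q$, where $\rho\in\R$ and the $U_q$ lie in a finite
matrix group. If $j<M^n$ has the base-$M$ digits $q_1,\dots,q_n$, then
\[
\gamma_n(jM^{-n})=\sum_{k=1}^n\rho^{k-1}U_{q_1}\cdots U_{q_{k-1}}P_{q_k}.
\]
Choose $B$ with $M^n<2^B\le2M^n$, and store $j\in I_B$ with $n+1$ digits in base
$M$. By (P3), each successive group product, and each summand, costs $O(1)$.
Merging with the leading digit handles $j\ge M^n$, where the value is $e$. Since
$\gamma_n(t)=\sum_{j\in I_B}\gamma_n(jM^{-n})\phi(M^nt-j)$ on $[0,1]$,
Theorem~\ref{thm:sum} and Lemma~\ref{lem:net} give
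\[
\gamma_n\in\Upsilon_{p+2,\,Cn}(\ReLU;1,p).
\]
This covers the Koch and L\'evy dragon polygons at width four, and the
Hilbert-type polygons in $\R^p$ from \cite{BG}, whose matrices $U_q$ are signed
permutations.
\end{example}

\begin{remark}[A circuit barrier]
Take a rational mask, and scale it to have integer entries. The map
$j\mapsto A^{(n)}_j$ has $O(n)$ input and output bits, and by
Lemma~\ref{lem:cascade} it is computable in polynomial time. If it has Boolean
circuits with $s(n)$ gates of fan-in two, then (P3) and Theorem~\ref{thm:sum}
give width $p+2$ and depth $O(n+s(n))$. A superlinear lower bound on the depth
at this width would therefore be a superlinear circuit lower bound for an
explicit function. We know of no such bound.
\end{remark}

\subsection{Refinable limits}

\begin{corollary}
Suppose that the mask is algebraic and that $\|f-V^n\gamma\|_\infty\le C\lambda^n$
for a compactly supported CPwL seed $\gamma$ and some $\lambda<1$. Then there is
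$c>0$ such that, for all large $D$, some network of width $d+p+1$ and depth $D$
approximates $f$ uniformly within $\exp(-cD/\log D)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $n=\lfloor c'D/\log D\rfloor$ and $c'$ small.
\end{proof}

\section{Conclusions}\label{sec:concl}

Exact realization of refinement iterates at polynomial depth needs a width that
depends only on the input and output dimensions. For algebraic masks, width
$d+p+1$ is attained within a logarithmic factor of the optimal worst-case depth.
For scalar functions of one variable, the least such width is three.

Several questions remain. We do not know whether the logarithm can be removed
for all algebraic masks, or whether the exponent for real masks can be made
independent of $r$. For curves with $p\ge2$, width $p+1$ is undecided. Finally,
our controller separates its data by scale and uses very large weights. It would
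be useful to know what depth is needed at this width when the weights are
bounded, as they are in \cite{GB,G}.

\end{document}
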